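\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic,framed}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Cplx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}[1]{\bm{\mathcal{#1}}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\V}[1]{\bm{#1}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Scalar Proof of the Regret Bound for Online Tensor Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the regret bound of Pothier, Girson and Aeron for online prediction of $(\V\beta,\V\tau)$-decomposable 3-D tensors. Earlier proofs of bounds of this kind analyze the von Neumann entropy or the log-determinant on a set of positive semidefinite matrices. We instead write each comparator as the mean of a random array of products of two Gaussians, and run scalar multiplicative weights over such arrays. The analysis consists of the inequality $\cosh y\le e^{y^2/2}$, a translation in a Gaussian integral, and Jensen's inequality. It recovers the theorem with its constant for all sizes and horizons, and it removes the logarithmic factor.
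\end{abstract}

\section{Introduction}

In online tensor prediction an adversary names entries of an $m\times n\times d$ array, one per round. The learner guesses each entry and is then charged by a convex $G$-Lipschitz loss. After $T$ rounds its total loss is compared with that of the best tensor in a given class, and the difference is the \emph{regret}. Pothier, Girson and Aeron \cite{PGA} consider classes in which the $k$-th Fourier slice has a semidefinite decomposition with diagonal bound $\beta(k)$ and trace bound $\tau(k)$. Their main theorem states that some algorithm has regret at most
\[
2G\sqrt{\log(2(m+n))\,T\,\|\V\tau\|_1\|\V\beta\|_1}.
\]

We prove this theorem with a scalar algorithm. The only facts we use about matrices and tensors are Fourier inversion and that a positive semidefinite matrix is a Gram matrix. No regret bound is quoted from elsewhere. The theorem says nothing about running time, and our algorithm, which evaluates Gaussian integrals where that of \cite{PGA} solves convex programs, is not claimed to run in polynomial time.

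\subsection{Relation to existing work}

The proof in \cite{PGA} develops an entropy and a complex gradient calculus for tensors, and then applies the matrix analysis of Hazan, Kale and Shalev-Shwartz \cite{HKS}, who introduced decomposability. That analysis rests on the Golden--Thompson inequality and on projections in quantum relative entropy, and it treats short horizons separately.

For matrices, a second route is already known to remove the logarithm. Christiano \cite{Chr} analyzed follow-the-regularized-leader with the log-determinant in the setting of online local learning. He proved strong concavity from the maximum entropy property of Gaussians and a total variation estimate. Moridomi, Hatano and Takimoto \cite{MHT} extended this to obtain regret $O(G\sqrt{\beta\tau T})$ for decomposable matrices. Awasthi, Charikar, Lai and Risteski \cite{ACLR} treat Christiano's setting by inverting the Hessian and invoking a general theorem on regularized leaders.

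On both routes the second-order term of the regret depends on the \emph{learner's} matrix. That matrix must therefore be constrained to have a small diagonal, and a matrix inequality is needed to make use of the constraint. In our proof the second-order term is a moment of the \emph{comparator}, and the hypothesis bounds it directly. This is why no matrix regularizer, curvature estimate, matrix projection or restriction on the step size appears.

The ingredients have precedents. Viewing a semidefinite matrix plus the identity as a Gaussian covariance is the idea behind \cite{Chr}. Our update is a variant of the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz \cite{CMS}, whose bound also charges the second-order term to the comparator. The factor $1+\tanh y$ and its lower bound $e^{y-y^2/2}$ are familiar from self-normalized inequalities and tests of symmetry \cite{dlP,VW}. Translating a Gaussian prior is a standard device \cite{KN}. The closest use of it that we know is by Catoni and Giulini \cite[Sec.~4]{CG}, who apply it to a truncated bilinear form in order to estimate the mean of i.i.d.\ random matrices. Our clipping step is a one-dimensional variant of a reduction in \cite{CO}. What we add is the observation that these scalar tools suffice for decomposable classes.

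\subsection{Organization of the paper}

Section~\ref{sec:back} recalls decomposability. Section~\ref{sec:main} contains the problem, the theorem and the algorithm, and Section~\ref{sec:concl} concludes. The whole proof is in the Appendix.

\subsection{Notation}

We write $\V x$, $\M X$ and $\T X$ for vectors, matrices and tensors, and $[n]=\{1,\dots,n\}$. A triplet $(i,j,k)\in[m]\times[n]\times[d]$ is abbreviated to $e$, and $p=m+n$. The norm $\|\cdot\|$ is Euclidean, $\oplus$ is concatenation, and $\dagger$ is the conjugate transpose. Complex inner products are linear in the second argument. Logarithms are natural.

\section{Decomposability for 3-D tensors}
\label{sec:back}

Let $\widehat{\M U}^{(1)},\dots,\widehat{\M U}^{(d)}\in\Cplx^{m\times n}$ be the frontal slices of the discrete Fourier transform of $\T U\in\Real^{m\times n\times d}$ in its third index. Fourier inversion has the form
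\begin{equation}\label{eq:inv}
\T U(i,j,k)=\sum_{r=1}^d c_{kr}\widehat{\M U}^{(r)}(i,j),\qquad |c_{kr}|^2\le\frac1d .
\end{equation}
This covers both normalizations that occur in \cite{PGA}: $|c_{kr}|=1/d$ for \texttt{fft}, and $|c_{kr}|=1/\sqrt d$ for the unitary transform.

\begin{definition}[\cite{HKS,PGA}]
Let $\V\beta,\V\tau\in\Real^d$ be nonnegative. The tensor $\T U$ is \emph{$(\V\beta,\V\tau)$-decomposable} if for each $r\in[d]$ there are Hermitian positive semidefinite $p\times p$ matrices $\M P_r,\M N_r$, with diagonal entries at most $\beta(r)$ and $\mathrm{Tr}\,\M P_r+\mathrm{Tr}\,\M N_r\le\tau(r)$, such that
\[
\M P_r-\M N_r=\begin{pmatrix}0&\widehat{\M U}^{(r)}\\ \widehat{\M U}^{(r)\dagger}&0\end{pmatrix}.
\]
A set of tensors is $(\V\beta,\V\tau)$-decomposable if all its members are.
\end{definition}

From now on $B=\sum_r\beta(r)$ and $R=\sum_r\tau(r)$.

\section{Online tensor prediction: Set-up and main result}
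\label{sec:main}

The game of \cite{PGA} is as follows.

\begin{framed}
\begin{center}\texttt{Online Tensor Prediction}\end{center}
\noindent\textbf{given:} $G\ge0$, a horizon $T$, and a nonempty $(\V\beta,\V\tau)$-decomposable set $\cS\subseteq[-1,1]^{m\times n\times d}$, where $B\ge1$.

\noindent\textbf{in round} $t=1,\dots,T$:
\begin{enumerate}
\item the adversary names $e_t=(i_t,j_t,k_t)$;
\item the learner answers with an entry $p_t=\T A_t(e_t)$;
\item the adversary reveals a convex $G$-Lipschitz $l_t:[-1,1]\to\Real$, and the learner pays $l_t(p_t)$.
\end{enumerate}
\end{framed}

The learner's tensor $\T A_t$ must lie in the closed convex hull of $\cS$, hence in $\cS$ itself when $\cS$ is closed and convex.\footnote{The protocol in \cite{PGA} writes $\T A_t\in\cS$, but the algorithm there predicts from a closed convex relaxation of $\cS$, and \cite{HKS} takes the convex hull explicitly. This reading is necessary. For $m=n=d=1$ and $\cS=\{-1,1\}$, the losses $l_t(a)=p_ta$ force regret at least $T$ on a learner confined to $\cS$.} Equivalently, $p_t$ must lie in the interval
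\[
J_t=\Big[\inf_{\T U\in\cS}\T U(e_t),\ \sup_{\T U\in\cS}\T U(e_t)\Big].
\]
The quantity to be bounded is
\[
\mathrm{Regret}=\sum_{t=1}^T l_t(p_t)-\inf_{\T U\in\cS}\sum_{t=1}^T l_t(\T U(e_t)).
\]

\begin{theorem}\label{thm:main}\textbf{[Main Result]}
Online Tensor Prediction has a deterministic algorithm with
\[
\mathrm{Regret}\le G\sqrt{\min\{9,p\}\,TBR}\le 2G\sqrt{\log(2p)\,TBR}.
\]
\end{theorem}

The right-hand side is the bound of \cite[Theorem IV.1]{PGA}. If $G=0$, or if $R=0$ (so that $\cS=\{0\}$), every learner has zero regret. We therefore assume $G,R>0$.

\emph{\textbf{Proof outline}}: Decomposability makes the entries of $\T U$ inner products of short vectors (Lemma~\ref{lem:gram}). Taking the inner product of each vector with one Gaussian vector expresses $\T U$ as the mean of a random array with entries $x_ix_{jk}$. The algorithm below competes with any mean of this kind, at a cost given by two second moments (Theorem~\ref{thm:game}). It then remains to compute these moments.

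\subsection{A scalar algorithm for Online Tensor Prediction}

There is one expert for each point $\V x$ of a space $\Real^D$. Its prediction for entry $e$ is $f_e(\V x)$, where the $f_e$ are fixed continuous functions. The main choice is $f_{ijk}(\V x)=2B\,x_ix_{jk}$. Algorithm~\ref{alg} keeps a weight $w_t(\V x)$ for each expert and averages over a standard Gaussian vector $\V z\in\Real^D$.

\begin{algorithm}
\caption{Prod with a Gaussian prior}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} functions $f_e:\Real^D\to\Real$, step size $\eta>0$
\STATE \textbf{initialize:} $w_1\equiv1$
\FOR{$t=1,\dots,T$}
\STATE Receive $e_t$ and let $h_t(\V x)=\tanh(\eta f_{e_t}(\V x))$
\STATE Compute $q_t=\dfrac{\E[w_t(\V z)h_t(\V z)]}{\eta\,\E\, w_t(\V z)}$
\STATE Predict the point $p_t$ of $J_t$ nearest to $q_t$, and receive $l_t$
\STATE Let $g_t=\begin{cases} l_t'(p_t)/G&\text{if }q_t=p_t\\ \mathrm{sign}(q_t-p_t)&\text{otherwise}\end{cases}$
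\STATE Update $w_{t+1}(\V x)=w_t(\V x)\,(1-g_th_t(\V x))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $l_t'(p_t)$ is any subderivative in $[-G,G]$, for example a one-sided derivative. Thus $|g_t|\le1$ and $|h_t|<1$, so each $w_t$ is positive and bounded, and $q_t$ is well defined.

\section{Conclusion and Future Work}
\label{sec:concl}

The regret bound of \cite{PGA} follows from the usual argument for multiplicative weights, in which the total weight is bounded from above and from below. The tensor structure enters only through \eqref{eq:inv}, so the same proof applies to any other transform whose inverse has entries of modulus at most $1/\sqrt d$. We do not know whether the averages in Algorithm~\ref{alg} can be approximated in polynomial time for the product experts. If so, the algorithm would also be a computational alternative to the matrix methods of \cite{PGA,HKS,MHT}.

\section{Appendix}

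\begin{lemma}\label{lem:gram}
If $\T U$ is $(\V\beta,\V\tau)$-decomposable, then there are real vectors $\V u_i,\V v_{jk}$ with $\T U(i,j,k)=\langle\V u_i,\V v_{jk}\rangle$ and
\begin{gather*}
\|\V u_i\|^2\le2B,\qquad \sum_k\|\V v_{jk}\|^2\le2B\qquad\text{for all }i,j,\\
\sigma:=\sum_i\|\V u_i\|^2+\sum_{j,k}\|\V v_{jk}\|^2\le R.
\end{gather*}
\end{lemma}

\begin{proof}
Write $\M P_r$ and $\M N_r$ as the Gram matrices of complex vectors $(\V a^r_s)_{s\in[p]}$ and $(\V b^r_s)_{s\in[p]}$, and put
\[
\V u_i=\bigoplus_r(\V a^r_i,\V b^r_i),\qquad
\V v_{jk}=\bigoplus_r c_{kr}(\V a^r_{m+j},-\V b^r_{m+j}).
\]
By \eqref{eq:inv},
\[
\langle\V u_i,\V v_{jk}\rangle=\sum_r c_{kr}(\M P_r-\M N_r)(i,m+j)=\T U(i,j,k).
\]
The numbers $\delta_s=\sum_r(\M P_r+\M N_r)(s,s)$ are at most $2B$ and have sum at most $R$. The norm bounds follow, because $\|\V u_i\|^2=\delta_i$ and $\|\V v_{jk}\|^2\le\delta_{m+j}/d$. Finally, split each coordinate into its real and imaginary parts. This preserves the norms, and it preserves $\langle\V u_i,\V v_{jk}\rangle$ since that number is real.
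\end{proof}

\subsection{The Game with Gaussian Experts}

\begin{theorem}\label{thm:game}
Let $K,V>0$. Suppose that for each $\T U\in\cS$ there is a random vector $\V\theta\in\Real^D$, independent of $\V z$, such that $\E\|\V\theta\|^2\le K$ and, for every $e$,
\[
\E f_e(\V\theta+\V z)=\T U(e),\qquad \E\big[f_e(\V\theta+\V z)^2\big]\le V.
\]
Then Algorithm~\ref{alg} with $\eta=\sqrt{K/(VT)}$ has $\mathrm{Regret}\le G\sqrt{KVT}$.
\end{theorem}

\begin{proof}
Fix a play of the game and a tensor $\T U\in\cS$. The $e_t,q_t,g_t$ are now constants, and expectations are over $\V\theta$ and $\V z$ only. For every $a\in J_t$,
\begin{equation}\label{eq:lin}
l_t(p_t)-l_t(a)\le G\,g_t(q_t-a).
\end{equation}
If $q_t=p_t$, this is convexity. Otherwise $p_t$ lies between $a$ and $q_t$, so the right side equals $G|q_t-a|\ge G|p_t-a|$.

Let $W_t=\E\,w_t(\V z)$ be the total weight. By the definition of $q_t$ we have $W_{t+1}=W_t(1-\eta g_tq_t)$, and so
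\begin{equation}\label{eq:upper}
\log W_{T+1}\le-\eta\sum_t g_tq_t .
\end{equation}

For the lower bound, let $|g|\le1$ and $y\in\Real$. Convexity of the exponential and $\cosh y\le e^{y^2/2}$ give
\begin{equation}\label{eq:tanh}
1-g\tanh y=\frac{\frac{1-g}2e^{y}+\frac{1+g}2e^{-y}}{\cosh y}\ge e^{-gy-y^2/2}.
\end{equation}
Translate the variable in the Gaussian integral $W_{T+1}$ by $\V\theta$, and then average over $\V\theta$:
\[
W_{T+1}=\E\Big[w_{T+1}(\V\theta+\V z)\,e^{-\langle\V\theta,\V z\rangle-\|\V\theta\|^2/2}\Big].
\]
Now apply Jensen's inequality, note that $\E\langle\V\theta,\V z\rangle=0$, and use \eqref{eq:tanh} on each factor of $w_{T+1}$ with $y=\eta f_{e_t}(\V\theta+\V z)$:
\begin{align}
\log W_{T+1}&\ge\E\log w_{T+1}(\V\theta+\V z)-\frac K2\notag\\
&\ge-\eta\sum_t g_t\,\T U(e_t)-\frac{\eta^2VT}2-\frac K2.\label{eq:lower}
\end{align}
Comparing \eqref{eq:upper} and \eqref{eq:lower}, we get
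\[
\sum_t g_t\big(q_t-\T U(e_t)\big)\le\frac K{2\eta}+\frac{\eta VT}2=\sqrt{KVT}.
\]
The theorem follows from \eqref{eq:lin} with $a=\T U(e_t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Give $\V x\in\Real^{m+nd}$ the coordinates $x_i$ and $x_{jk}$, and take
\[
f_{ijk}(\V x)=2B\,x_ix_{jk}.
\]
For $\T U\in\cS$, take the vectors of Lemma~\ref{lem:gram} and a standard Gaussian vector $\V\xi$ in their space, independent of $\V z$. Set
\[
\theta_i=\frac{\langle\V u_i,\V\xi\rangle}{\sqrt{2B}},\qquad
\theta_{jk}=\frac{\langle\V v_{jk},\V\xi\rangle}{\sqrt{2B}}.
\]
Then $\E\|\V\theta\|^2\le R/(2B)$. The variables $X=\theta_i+z_i$ and $Y=\theta_{jk}+z_{jk}$ are centered and jointly Gaussian, their variances are at most $2$, and $\E[2BXY]=\T U(i,j,k)\in[-1,1]$. The Gaussian moment identity $\E[X^2Y^2]=\E[X^2]\,\E[Y^2]+2(\E[XY])^2$ and the assumption $B\ge1$ give
\[
\E\big[(2BXY)^2\big]\le16B^2+2\le18B^2 .
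\]
Theorem~\ref{thm:game} with $K=R/(2B)$ and $V=18B^2$ yields
\[
\mathrm{Regret}\le G\sqrt{9\,TBR}.
\]
Since $9<4\log10$, this gives the bound of \cite{PGA} for all $p\ge5$.

For small $p$, take instead $\V x\in\Real^{mnd}$, $f_e(\V x)=x_e$ and the constant vector $\V\theta=\T U$. (This choice plays the role of gradient descent; compare \cite{HEK}.) Then $f_e(\V\theta+\V z)$ has mean $\T U(e)$ and second moment at most $2$. Lemma~\ref{lem:gram} gives both $\sigma\le R$ and $\sigma\le2pB$, so by Cauchy--Schwarz
\[
\|\V\theta\|^2\le\Big(\sum_i\|\V u_i\|^2\Big)\Big(\sum_{j,k}\|\V v_{jk}\|^2\Big)\le\frac{\sigma^2}4\le\frac{pBR}2 .
\]
Theorem~\ref{thm:game} now yields $\mathrm{Regret}\le G\sqrt{p\,TBR}$, and $p<4\log(2p)$ for $2\le p\le4$. Using the first choice of experts when $p\ge9$ and the second otherwise proves the theorem. \hfill$\square$

\end{document}
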